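# Worst-Case Convergence of k-DPP Monte-Carlo Sampling on Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis chain for the k-DPP whose kernel is the pseudo-inverse of the normalized Laplacian of a graph with $n$ vertices. On every connected graph, its mixing time is at most $\min\{kn,\,n^{3/2}k^{-1/2}\}\le n^{4/3}$ up to logarithmic factors. The best earlier bound was of order $kn$. Our bound holds for the uniform mixing time, for which it is optimal up to logarithmic factors for every $k\le n/2$.

*AMS (2000) subject classification.* Primary 60J10; Secondary 05C50, 60G55.

*Keywords and phrases.* Determinantal point process, Laplacian kernel, Metropolis-Hastings, Mixing time, Spectral profile.

## 1 Introduction

Determinantal point processes (DPPs) are models of repulsion that go back to Macchi (1975). Conditioning a DPP to have $k$ points gives the k-DPP of Kulesza and Taskar (2011), which is used to select diverse subsets of a prescribed size. A simple sampler, considered by Kang (2013), repeatedly proposes to exchange a selected item with an unselected one and applies the Metropolis rule.

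Anari et al. (2016) proved that this chain has spectral gap at least $1/(2kn)$ on $n$ items. Wehbe and Wicker (2021) applied this to the vertices of a graph, with the pseudo-inverse of the normalized Laplacian as kernel. Their mixing time bound is $2k^2n\log\big(2en/(\lambda^*k\epsilon^{1/k})\big)$, and it requires an explicit spectral quantity $\lambda^*$ to be positive. The best bound known to us follows from the modified log-Sobolev inequality of Hermon and Salez (2023), and is of order $kn$ up to logarithms. The related down-up walk mixes in $O(k\log k)$ steps (Cryan et al., 2021; Anari et al., 2021), but each step involves $n-k+1$ determinants. Anari et al. (2022) obtain faster samplers of a different kind by first estimating the marginals.

For general kernels the Metropolis chain can need order $k(n-k)$ steps, as a diagonal kernel with $k$ very large entries shows. We prove that the Laplacian kernel behaves much better. For every connected graph and every $k<n$, the mixing time from any starting set is

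$$O\Big(\min\big\{kn,\ n^{3/2}k^{-1/2}\big\}\,\log^3 n\,\log(n/\epsilon)\Big).$$

Up to logarithms, this lowers the bound for the worst $k$ from $n^2$ to $n^{4/3}$, and it is linear in $n$ when $k$ is proportional to $n$. It holds for the uniform mixing time, and a family of trees shows that it is then sharp.

The proof uses the classical description of DPPs by exterior algebra (Lyons, 2003; Gottlieb, 2005). It passes through a fixed-size analogue of the Dirichlet form of the Fermi Ornstein–Uhlenbeck semigroup (see Carlen and Maas, 2017). We compare this form with the Metropolis chain by the path method of Diaconis and Saloff-Coste (1993).

Section 2 collects facts on DPPs and on the Laplacian. Section 3 describes the chain. The upper and lower bounds are proved in Section 4 and discussed in Section 5.

## 2 Background

We write $S+x$ and $S-x$ for adding and removing an element, and $a_\pm=\max\{\pm a,0\}$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

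### 2.1 Determinantal Point Processes

The k-DPP with positive semidefinite kernel $L$ gives each $k$-set $X$ a probability proportional to the principal minor $\det L_X$. For a probability measure $\nu$, let $\operatorname{Ent}_\nu f=\nu(f\log f)-\nu(f)\log\nu(f)$. Put $\Psi(a,b)=a\log(a/b)-a+b$.

**Theorem 1** (Cryan et al., 2021; Salez et al., 2023). *Let $\nu$ be a k-DPP on at most $n$ items that gives positive mass to every $k$-set.*

*(a) Let $\nu'$ be another probability measure on $k$-sets, and let $p_i,p_i'$ be the inclusion probabilities of item $i$ under $\nu,\nu'$. Then $\sum_i\Psi(p'_i,p_i)$ and $\sum_i\Psi(1-p'_i,1-p_i)$ are both at most $\operatorname{Ent}_\nu(\nu'/\nu)$.*

*(b) Suppose that one exchange changes $\nu$ by a factor of at most $n^4$. Then, for all functions $f$ on $k$-sets and $g$ on $(k+1)$-sets,*

$$\operatorname{Ent}_\nu(f^2)\lesssim\log n\sum_X\nu(X)\sum_{y\notin X}\big(f(X)-g(X+y)\big)^2 .$$

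To obtain this form, note that $\nu$ and its image under complementation are strongly Rayleigh (Borcea et al., 2009), hence strongly log-concave. Part (a) is Lemma 11 of Cryan et al., iterated. By their Theorem 1, the down-up walk on complements has modified log-Sobolev constant at least the reciprocal of the size of a complement. Its nonzero transition probabilities are at least $n^{-6}$, so Theorem 1 of Salez et al. gives a log-Sobolev inequality at the cost of a factor $C\log n$. This is (b) for the minimizing $g$.

### 2.2 The Graph Laplacian

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and degrees $d_x$. Put $\operatorname{vol}U=\sum_{x\in U}d_x$, $\pi_x=d_x/\operatorname{vol}V$ and $v=(\sqrt{\pi_x})_{x\in V}$. Let $D=\operatorname{diag}(d_x)$, and let $N$ be the transition matrix of the simple random walk.

The normalized Laplacian is $\mathcal L=D^{1/2}(\mathrm{Id}-N)D^{-1/2}$. Its kernel is spanned by $v$, and its other eigenvalues lie in $[n^{-3},2]$ (Chung, 1997, Chapter 1). From now on $L=\mathcal L^\dagger$.

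#### 2.2.1 Ratios of principal minors

For $S\subset V$, consider the space of functions $h:V\to\mathbb R$ that vanish on $S$ and satisfy $\pi(h)=0$, with the norm

$$\|h\|^2=\sum_{xy\in E}(h(x)-h(y))^2 .$$

Let $\phi_x=\phi_x^S$ represent evaluation at $x$, so that $\langle\phi_x,h\rangle=h(x)$. Put $R_x=\|\phi_x\|^2$, and let $\vartheta_{xy}$ be the angle between $\phi_x$ and $\phi_y$. We omit $S$ when it is clear.

We have $L_{xy}=\sqrt{d_xd_y}\langle\phi^\emptyset_x,\phi^\emptyset_y\rangle$, and $\phi_x^S$ is the component of $\phi_x^\emptyset$ orthogonal to all $\phi_z^\emptyset$, $z\in S$. Hence $\sqrt{d_xd_y}\langle\phi_x,\phi_y\rangle$ are the entries of the Schur complement of $L_S$, and for $x\notin S$,

$$w_x=w_x(S):=\frac{\det L_{S+x}}{\det L_S}=d_xR_x .$$

If $T=S+x+y\ne V$ and $A=L_T^{-1}$, it follows that $w_y(S+x)=w_y(S)\sin^2\vartheta_{xy}$ and

$$A_{xx}=\frac1{w_x(T-x)},\qquad A_{xy}=-\frac{\det L_S}{\det L_T}\sqrt{d_xd_y}\,\langle\phi_x,\phi_y\rangle,\qquad A_{xy}^2=A_{xx}A_{yy}\cos^2\vartheta_{xy}.\tag{2.1}$$

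**Lemma 1.** *Let $S$ and $T$ be proper subsets of $V$.*

*(a) We have $\|\phi_x-\phi_y\|^2\le\operatorname{dist}(x,y)$ and $R_x\le\min\{\operatorname{dist}(x,S),\operatorname{diam}G\}$. At most $2/R_x$ neighbours of a vertex $x\notin S$ are within distance $1$ of $S$.*

*(b) The matrix $L_T$ is invertible. For $U\subseteq T$, the principal submatrix of $L_T^{-1}$ indexed by $U$ has norm at most $2(1+\operatorname{vol}U/\operatorname{vol}T^c)$. In particular, for $x\in T$ we have $w_x(T-x)\ge1/(2n)$, and $w_x(T-x)\ge1/6$ if $|T|\le n/2$.*

*(c) Suppose $|T|\ge2$. For $z\in T$, let $r_z=\operatorname{dist}(z,T-z)$, and let $s_z$ be the number of neighbours of $z$ at distance at least $2$ from $T-z$. Then*

$$\sum_zs_z\le n,\qquad\sum_zr_z\le2n,\qquad w_z(T-z)\le\max\{4,\,2s_zr_z\}.$$

*Proof.* (a) Cauchy–Schwarz along a path gives $(h(x)-h(y))^2\le\operatorname{dist}(x,y)\|h\|^2$. The bounds on $R_x$ follow because $\phi_z=0$ for $z\in S$ and $\sum_y\pi_y\phi_y=0$. If $j$ neighbours of $x$ are within distance 1 of $S$, there are $j$ edge-disjoint paths of length at most 2 from $x$ to $S$. Thus $jh(x)^2\le2\|h\|^2$.

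(b) From $L\succeq\frac12(\mathrm{Id}-vv^{\mathsf T})$ we get $L_T^{-1}\preceq2\big(\mathrm{Id}+v_Tv_T^{\mathsf T}/\pi(T^c)\big)$.

(c) A vertex is counted in at most one $s_z$. The open balls of radius $r_z/2$ around the points $z$ are disjoint, and each has at least $r_z/2$ vertices. If $s_z\le d_z/2$, then (a) gives $R_z\le4/d_z$. Otherwise $w_z\le d_zr_z\le2s_zr_z$. ∎

#### 2.2.2 Hitting distributions

For $x\in X\subsetneq V$, take $S=X-x$ and define

$$h_x(y)=h^X_x(y)=\langle\phi_x,\phi_y\rangle/R_x .$$

Let $H_X(y,x)$ be the probability that the random walk started at $y$ first meets $X$ at $x$. For $q>0$, let

$$W=q\big((1+q)\mathrm{Id}-N\big)^{-1}.$$

This matrix is stochastic and reversible with respect to $\pi$. It is also the kernel of the roots of a random spanning forest (Avena and Gaudillière, 2018).

**Lemma 2.** *(a) We have $h_x^X(y)\le H_X(y,x)$, and so $\sum_{x\in X}h^X_x(y)_+\le1$.*

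*(b) Both $\sum_{x\in X}\sum_y\pi_y\,h_x^X(y)_-$ and $\sum_{x\in X}\sum_yW(x,y)\,h_x^X(y)_-$ are at most $1$.*

*(c) For $|S|\le n-2$ and $x,y\notin S$, we have $h_x(y)h_y(x)=\cos^2\vartheta_{xy}$. If $\vartheta_{xy}<\pi/2$, both factors are at least $\cos^2\vartheta_{xy}$.*

*Proof.* Let $\eta(y)$ be the mean hitting time of $X$ from $y$. Let $\beta_x=\sum_y\pi_yH_X(y,x)$, a probability vector supported on $X$. We claim that

$$h_x^X=H_X(\cdot,x)-\beta_x\,\eta/\pi(\eta).\tag{2.2}$$

The right side has mean zero and agrees on $X$ with the indicator of $x$. Its image under $\mathrm{Id}-N$ is constant off $X$, so it is orthogonal to all mean-zero functions vanishing on $X$. These properties characterize $h_x^X$. Part (a) and the first bound in (b) follow from (2.2).

Next, $(\mathrm{Id}-N)\eta=1-\beta/\pi$. This is clear off $X$. At $x\in X$ it follows from

$$\langle(\mathrm{Id}-N)\eta,H_X(\cdot,x)\rangle_\pi=\langle\eta,(\mathrm{Id}-N)H_X(\cdot,x)\rangle_\pi=0 .$$

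Since $(\mathrm{Id}-N)W$ is positive semidefinite in $L^2(\pi)$, we obtain

$$\sum_x\beta_x(W\eta)(x)=\pi(\eta)-\langle(\mathrm{Id}-N)\eta,W\eta\rangle_\pi\le\pi(\eta).$$

With (2.2), this proves the second bound in (b). The identity in (c) holds by definition, and both factors are at most 1 by (a). ∎

## 3 Sampling via k-DPP

Fix $1\le k<n$. For a set $Y$ of any size, put $\mu(Y)=\det L_Y/Z$, where $Z=\sum_{|X|=k}\det L_X$. On $k$-sets, $\mu$ is the k-DPP. From now on $S$, $X$ and $T$ denote sets of sizes $k-1$, $k$ and $k+1$.

**Algorithm 1** (one step of the lazy Metropolis chain from $X$).

1. With probability $1/2$, stay at $X$.
2. Otherwise, draw $x\in X$ and $y\notin X$ uniformly, and move to $X-x+y$ with probability $\min\{1,\mu(X-x+y)/\mu(X)\}$.

The transition matrix $P$ is the one studied by Wehbe and Wicker (2021). Its Dirichlet form is $\mathcal E/(2k(n-k))$, where

$$\mathcal E(f)=\sum_{\{X,X'\}:\,|X\setminus X'|=1}\min\{\mu(X),\mu(X')\}\,\big(f(X)-f(X')\big)^2 .$$

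By Lemma 1, $1/(2n)\le w_x(S)\le n^2$. Hence one exchange changes $\mu$ by a factor of at most $n^4$, and $\mu_*:=\min_X\mu(X)\ge n^{-5k}$.

## 4 Mixing Time

**Definition 1.** For $0<\epsilon<1$, the total variation and uniform mixing times are

$$\tau(\epsilon)=\min\Big\{t:\max_X\|P^t(X,\cdot)-\mu\|_{TV}\le\epsilon\Big\},\qquad\tau_\infty(\epsilon)=\min\Big\{t:\max_{X,X'}\Big|\frac{P^t(X,X')}{\mu(X')}-1\Big|\le\epsilon\Big\}.$$

Clearly $\tau\le\tau_\infty$. We use the following spectral profile bound for lazy chains.

**Theorem 2** (Goel et al., 2006, Corollary 2.1). *Let $\Gamma(u)$ be the infimum of $\mathcal E(f)/(2k(n-k)\operatorname{Var}_\mu f)$ over nonconstant $f\ge0$ with $\mu(\operatorname{supp}f)\le u$. Then*

$$\tau_\infty(\epsilon)\le2\Big\lceil\int_{4\mu_*}^{4/\epsilon}\frac{2\,du}{u\,\Gamma(u)}\Big\rceil .$$

Suppose that every $f\ge0$ with $\mu(f^2)=1$ satisfies

$$\operatorname{Var}_\mu f\le B\,\mathcal E(f),\qquad\log\frac1{\mu(\operatorname{supp}f)}\le B\,\mathcal E(f)+C\log n.\tag{4.1}$$

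Then $2k(n-k)B\,\Gamma(u)\ge\max\{1,\log(1/u)-C\log n\}$. Since $\mu_*\ge n^{-5k}$, Theorem 2 gives

$$\tau_\infty(\epsilon)\lesssim1+k(n-k)B\log(n/\epsilon).\tag{4.2}$$

Our main task is to prove (4.1) with $B$ of order $n^{1/2}k^{-3/2}\log^3n$. In Sections 4.1 and 4.2 we assume that $n$ is large and $n^{1/3}\le k\le10^{-8}n$. The other cases are easier and are treated in Section 4.3.

### 4.1 An Auxiliary Quadratic Form

Let $\omega_1=v,\omega_2,\dots,\omega_n$ be orthonormal eigenvectors of $L$. Their eigenvalues are $\ell_1=0$ and $\ell_2,\dots,\ell_n\in[1/2,n^3]$. Choose $q>0$ so that

$$K=qL(\mathrm{Id}+qL)^{-1}$$

has trace $6k$. The eigenvalues and entries of $K$ are

$$\kappa_i=\frac{q\ell_i}{1+q\ell_i},\qquad K_{xy}=\sqrt{d_x/d_y}\,\big(W(x,y)-\pi_y\big).$$

From $(n-1)q/(2+q)\le6k\le qn^4$ we get $n^{-4}\le q\le16k/n$.

For $f$ on $k$-sets and $g$ on $(k+1)$-sets, define

$$\mathcal Q(f,g)=\sum_T\mu(T)\sum_{x,y\in T}K_{xy}\,(L_T^{-1})_{xy}\,\big(f(T-x)-g(T)\big)\big(f(T-y)-g(T)\big).$$

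We will show that $\mathcal Q$ satisfies an analogue of (4.1), starting with its counterpart on the spectrum. For $J\subseteq\{1,\dots,n\}$ put $\rho_J=Z^{-1}\prod_{i\in J}\ell_i$. On $k$-sets, $\rho$ is a probability measure. Let

$$\mathcal D(a,b)=\sum_{|J|=k}\rho_J\sum_{i\notin J}\kappa_i\big(a(J)-b(J+i)\big)^2 .$$

The next proof adapts the idea of Anari et al. (2022) that small marginals improve entropy contraction. We use a continuous deletion process, as in Chen and Eldan (2022).

**Lemma 3.** *For all $a$ and $b$, both $\operatorname{Ent}_\rho(a^2)$ and $\operatorname{Var}_\rho a$ are at most $C\log^2n\cdot\mathcal D(a,b)$.*

*Proof.* By continuity, we may assume that $a$ never vanishes. Let $J\sim\rho$, and let $\xi_1,\dots,\xi_n$ be independent uniform variables on $[0,1]$, independent of $J$. For $0\le s\le s_1=5\log n$, put

$$Y_s=J\cup\{i:\xi_i<e^sq\ell_i\}.$$

Given $(Y_u)_{u\ge s}$, the law $\nu_s$ of $J$ is the k-DPP on $Y_s$ with diagonal kernel $\gamma_i=\max\{1,e^sq\ell_i\}$. Let $m_s=\nu_s(a^2)$ and $\Phi(s)=\mathbb E\operatorname{Ent}_{\nu_s}(a^2)$. Since $Y_{s_1}=\{2,\dots,n\}$, we have $\Phi(s_1)=\operatorname{Ent}_\rho(a^2)$. Theorem 1(b) and $\min\{1,q\ell_i\}\le2\kappa_i$ give

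$$\Phi(0)\lesssim\log n\cdot\mathcal D(a,b).$$

Let $p_i$ and $p'_i$ be the inclusion probabilities under $\nu_s$ and $a^2\nu_s/m_s$. As $s$ decreases, each $i\in Y_s$ with $e^sq\ell_i<1$ is deleted at rate $1-p_i$. The martingale $m_s$ is then multiplied by $(1-p'_i)/(1-p_i)$. Since $\Phi(s)=\rho(a^2\log a^2)-\mathbb E[m_s\log m_s]$, we get, for all but finitely many $s$,

$$\Phi'(s)=\mathbb E\Big[m_s\sum_{i\in Y_s:\ e^sq\ell_i<1}\Psi(1-p'_i,1-p_i)\Big].\tag{4.3}$$

By Theorem 1(a), the bracket is at most $\operatorname{Ent}_{\nu_s}(a^2)$.

Call $Y_s$ good if $\sum_{i\in Y_s}\min\{1,e^{-s}\gamma_i\}\ge3k$. The indices with $\xi_i<e^sq\ell_i$ contribute a sum of independent $[0,1]$-valued variables, with mean $\sum_i\min\{1,q\ell_i\}\ge6k$. By Chernoff's inequality, $Y_s$ is bad with probability at most $e^{-3k/4}$, even conditionally on $J$. Moreover $\operatorname{Ent}_{\nu_s}(a^2)\le\nu_s\big(\Psi(a^2,\rho(a^2))\big)$. So bad sets contribute at most $e^{-3k/4}\Phi(s_1)$ to (4.3).

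Suppose that $Y_s$ is good and $\gamma_i=1$. Let $E_j$ be the elementary symmetric polynomials in the other weights of $Y_s$. The weights outside any $k$-subset of $Y_s$ sum to at least $2ke^s$, so $kE_k\ge2ke^sE_{k-1}$. Hence $p_i\le E_{k-1}/E_k\le e^{-s}$.

The ratio $\Psi(p',p)/(p'-p)^2$ decreases in $p'$. Comparing with $p'=1$, we find for $s\ge2$ and $p\le e^{-s}$ that

$$\Psi(p',p)\ge(s-1)\frac{(p'-p)^2}{(1-p)^2}\ge(s-1)\,\Psi(1-p',1-p).$$

By Theorem 1(a), the bracket in (4.3) is therefore at most $\operatorname{Ent}_{\nu_s}(a^2)/(s-1)$ when $Y_s$ is good and $s\ge2$. Altogether,

$$\Phi'(s)\le\frac{\Phi(s)}{\max\{1,s-1\}}+e^{-3k/4}\Phi(s_1).$$

Gronwall's inequality gives $\Phi(s_1)\le e^2s_1\big(\Phi(0)+s_1e^{-3k/4}\Phi(s_1)\big)$. The last term can be absorbed because $k\ge n^{1/3}$. This proves the entropy bound. The variance bound follows by applying it to $(1+\delta a,1+\delta b)$ and letting $\delta\to0$. ∎

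We now pass from the spectrum to the vertices by bounding the number of eigenvectors that multiplication by $f$ replaces. Anari (2026) uses a related notion of excitation degree to prove a log-Sobolev inequality in another setting.

**Lemma 4.** *If $f\ge0$ and $\mu(f^2)=1$, then for every $g$,*

$$\operatorname{Var}_\mu f\lesssim\log^2n\cdot\mathcal Q(f,g),\qquad\log\frac1{\mu(\operatorname{supp}f)}\lesssim\log^2n\cdot\mathcal Q(f,g)+\log n .$$

*Proof.* The exterior powers of $\mathbb R^V$ have two orthonormal bases: the wedge products $e_Y$ of coordinate vectors, and the wedge products $\omega_J$ of eigenvectors. Define operators by $\mathsf Fe_X=f(X)e_X$ and $\mathsf Ge_T=g(T)e_T$. Let $\varrho=Z^{-1}\bigwedge^kL$, so that

$$\langle e_X,\varrho\, e_{X'}\rangle=\det L_{X,X'}/Z,\qquad\varrho\,\omega_J=\rho_J\omega_J .$$

For $u\in\mathbb R^V$, put $\partial_u\psi=u\wedge\mathsf F\psi-\mathsf G(u\wedge\psi)$. For $x\notin X$ we have $\partial_{e_x}e_X=(f(X)-g(X+x))\,e_x\wedge e_X$, and $\partial_{e_x}e_X=0$ otherwise. The cofactor formula for $L_T^{-1}$, followed by diagonalization of $K$, gives

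$$\mathcal Q=\sum_{x,y}K_{xy}\operatorname{tr}\big(\partial_{e_x}\varrho\,\partial_{e_y}^{\mathsf T}\big)=\sum_{|J|=k}\rho_J\sum_i\kappa_i\|\partial_{\omega_i}\omega_J\|^2.\tag{4.4}$$

Below, $I,J$ have size $k$ and $I',J'$ have size $k+1$. Write $F_{IJ}=|\langle\omega_I,\mathsf F\omega_J\rangle|$ and $G_{I'J'}=|\langle\omega_{I'},\mathsf G\omega_{J'}\rangle|$. Put $\kappa(Y)=\sum_{i\in Y}\kappa_i$ and $\bar\kappa(Y)=|Y|-\kappa(Y)$. Note that $\rho_J\kappa_i=q\rho_{J+i}(1-\kappa_i)$ for $i\notin J$.

*The number of replaced eigenvectors.* In (4.4), first take the terms with $i\in J$. For $i\notin J$, split the coordinates $\omega_{I'}$ of $\partial_{\omega_i}\omega_J$ according to whether $i\in I'$ or $i\notin I'$. This gives $\mathcal Q\ge Q_1+Q_2+Q_3$, where

$$Q_1=\sum_{I,J}\rho_JF_{IJ}^2\,\kappa(J\setminus I),\qquad Q_2=\sum_{I,J}\rho_J\sum_{i\notin I\cup J}\kappa_i\,(F_{IJ}-G_{I+i,J+i})^2,$$

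$$Q_3=q\sum_{I',J'}\rho_{J'}G_{I'J'}^2\,\bar\kappa(J'\setminus I').$$

Now $\sum_{i\notin I\cup J}\kappa_i\ge4k\ge k+1$, and $F_{IJ}^2\le2(F_{IJ}-G_{I+i,J+i})^2+2G_{I+i,J+i}^2$. Therefore

$$(k+1)\sum_{I,J}\rho_JF_{IJ}^2\,\bar\kappa(J\setminus I)\le2kQ_2+2q\sum_{I',J'}\rho_{J'}G_{I'J'}^2\,\bar\kappa(J'\setminus I')\,\bar\kappa(I'\cap J')\le2(k+1)(Q_2+Q_3).$$

Dividing by $k+1$ and adding $Q_1$, we obtain

$$\sum_{I,J}\rho_JF_{IJ}^2\,|J\setminus I|\le2\mathcal Q.\tag{4.5}$$

*The variance.* Since $\mu(f)=\operatorname{tr}(\mathsf F\varrho)$ and $\mu(f^2)=\operatorname{tr}(\mathsf F^2\varrho)$,

$$\operatorname{Var}_\mu f=\sum_{I\ne J}\rho_JF_{IJ}^2+\operatorname{Var}_\rho(J\mapsto F_{JJ}).$$

The first term is at most $2\mathcal Q$ by (4.5). The second is at most $C\log^2n\cdot Q_2$ by Lemma 3.

*The support.* Let $a(J)=\|\mathsf F\omega_J\|$ and $b(J')=\|\mathsf G\omega_{J'}\|$. For $i\notin J$, comparing both numbers with $\|\omega_i\wedge\mathsf F\omega_J\|$ gives

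$$|a(J)-b(J+i)|\le\Big(\sum_{I\ni i}F_{IJ}^2\Big)^{1/2}+\|\partial_{\omega_i}\omega_J\| .$$

So $\mathcal D(a,b)\le6\mathcal Q$ by (4.4) and (4.5), and Lemma 3 gives $\operatorname{Ent}_\rho(a^2)\lesssim\log^2n\cdot\mathcal Q$.

The numbers $\rho_JF_{IJ}^2$ form a probability distribution on pairs $(I,J)$. Under it, the mean of $(\log a(J)^2)_+$ is at most $\operatorname{Ent}_\rho(a^2)+1$. By Markov's inequality, at least half of the mass is on pairs with

$$|J\setminus I|\le j:=\lfloor8\mathcal Q\rfloor,\qquad\log a(J)^2\le\gamma:=4\operatorname{Ent}_\rho(a^2)+4 .$$

Let $\Pi$ be the orthogonal projection on the span of the $e_X$ with $f(X)>0$. Then $F_{IJ}\le a(J)\|\Pi\omega_I\|$. Define $\tilde\rho_I$ like $\rho_I$, with the same $Z$ but with $\ell_1$ replaced by 1. For a given $I$, at most $n^{2j}$ sets $J$ satisfy $|J\setminus I|\le j$, and each has $\rho_J\le(2n^3)^j\tilde\rho_I$. Hence

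$$\frac12\le e^\gamma(2n^5)^j\sum_I\tilde\rho_I\|\Pi\omega_I\|^2=e^\gamma(2n^5)^j\sum_{X\in\operatorname{supp}f}\frac{\det(L+vv^{\mathsf T})_X}{Z}.$$

By Lemma 1(b), the last summand is $\mu(X)(1+v_X^{\mathsf T}L_X^{-1}v_X)\le3n^2\mu(X)$. Taking logarithms finishes the proof. ∎

### 4.2 Comparison with the Metropolis Chain

Put

$$M=\sqrt{n/k},\qquad\Lambda=q^{-1/2},\qquad\Delta=M\Lambda .$$

Then $\Lambda\ge M/4\ge2500$ and $q\le4/\Delta$. We build a network on the sets of sizes $k-1$, $k$ and $k+1$.

- The *down-edge* $(S,x)$ joins $S$ to $S+x$ and has capacity $\mu(S)\min\{w_x(S),\Delta\Lambda\}$.
- The *up-edge* $(X,y)$ joins $X$ to $X+y$ and has capacity $\min\{M\mu(X),\mu(X+y)/\Delta\}$.

For functions $g_0,f,g$ on the three levels, let $\mathcal N(g_0,f,g)$ be the sum over all edges of the capacity times the squared increment. We show that $\mathcal E$ controls $\mathcal N$, and then that $\mathcal N$ controls $\mathcal Q$.

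**Lemma 5.** *For every $f$ there are $g_0$ and $g$ such that $\mathcal N(g_0,f,g)\lesssim\dfrac{M\log n}{k}\,\mathcal E(f)$.*

*Proof.* *Down-edges.* Fix $S$, and let $m_u=\min\{1,qw_u\}$ for $u\notin S$. The $w_u$ are the diagonal entries of the Schur complement of $L_S$. Padded with zeros, this complement differs from $L$ by a matrix of rank less than $k$. Concavity of $w\mapsto\min\{1,qw\}$ and eigenvalue interlacing give

$$\sum_um_u\ge\sum_i\min\{1,q\ell_i\}-k\ge5k .$$

Let $g_0(S)$ be the average of $f(S+u)$ with weights $m_u$. Since $\min\{w_x,w_u\}\ge m_u\min\{w_x,\Lambda^2\}$, Jensen's inequality gives

$$\sum_{u\notin S}\min\{w_x,w_u\}\big(f(S+x)-f(S+u)\big)^2\ge\frac{5k}{M}\min\{w_x,\Delta\Lambda\}\big(f(S+x)-g_0(S)\big)^2 .$$

Multiply by $\mu(S)$ and sum over $S$ and $x$. The left side becomes $2\mathcal E(f)$.

*Up-edges.* Let $b=\lceil\Lambda\rceil$ and fix a vertex. The volumes of balls around it lie in $[1,n^2]$. So for some $0\le j\le2\log_2n$, the ball of radius $(j+1)b$ has at most twice the volume of the ball $O$ of radius $jb$. The function $h=(1-\operatorname{dist}(\cdot,O)/b)_+$ then satisfies

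$$\sum_{xy\in E}(h(x)-h(y))^2\le q\sum_xd_xh(x)^2 .$$

Thus, for some integer $r\lesssim\Lambda\log n$, every ball of radius $r$ supports a nonzero function with this property. Since $\operatorname{tr}K=6k$, at most $12k+1$ eigenvalues of $\mathcal L$ are at most $q$. By the min-max principle, a set of vertices at mutual distances at least $3r$ has at most $12k+1$ elements.

Fix $T$ and use the notation of Lemma 1(c). For each $z\in T$ with $r_z>1000r$, choose 100 vertices at distances $0,3r,\dots,297r$ from $z$. All the chosen vertices are at mutual distances at least $3r$, so there are at most $k/4$ such $z$. Also, at most $k/4$ elements have $s_z>4M^2$. Therefore at least $k/2$ elements $z\in T$ satisfy $w_z(T-z)\le CM\Delta\log n$.

Let $g(T)$ be the average of $f(T-z)$ over these elements. For each of them and each $y\in T$,

$$\min\{\mu(T-y),\mu(T-z)\}\gtrsim\frac{\min\{M\mu(T-y),\,\mu(T)/\Delta\}}{M\log n}.$$

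Multiply by $(f(T-y)-f(T-z))^2$, sum over these $z$ using Jensen's inequality, and then sum over $y$ and $T$. The left side is at most $2\mathcal E(f)$, which proves the lemma. ∎

For $x\in X$ and $y\notin X$, define

$$\sigma_X(x,y)=W(x,y)\,h_x^X(y)_++\pi_y\,h_x^X(y)_- .$$

Lemma 2 gives

$$\sum_{y\notin X}\sigma_X(x,y)\le2,\qquad\sum_{x\in X}\sigma_X(x,y)\le2.\tag{4.6}$$

The *demand* of a pair $\{x,y\}$ at $S$ is $c_S(x,y)=\mu(S+x)\,\sigma_{S+x}(x,y)$. It is symmetric in $x$ and $y$, because $\mu(S+x)h_x(y)=\mu(S)d_x\langle\phi_x,\phi_y\rangle$ and $W$ is reversible.

**Lemma 6.** *For all $g_0,f,g$,*

$$\mathcal Q(f,g)\le8\,\mathcal N(g_0,f,g)+\sum_S\sum_{\{x,y\}\subseteq S^c}c_S(x,y)\big(f(S+x)-f(S+y)\big)^2 .$$

*Proof.* Fix $T$. Let $A=L_T^{-1}$ and $\delta_x=f(T-x)-g(T)$. Then

$$\sum_{x,y\in T}K_{xy}A_{xy}\delta_x\delta_y=\sum_y\alpha_y\delta_y^2-\sum_{\{x,y\}}K_{xy}A_{xy}(\delta_x-\delta_y)^2,\qquad\alpha_y=\sum_{x\in T}K_{yx}A_{xy}.$$

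Let $X=T-y$ and $x\in X$. By (2.1),

$$-\mu(T)K_{xy}A_{xy}=\mu(X)\big(W(x,y)-\pi_y\big)h_x^X(y)\le c_{X-x}(x,y).$$

It remains to bound $\alpha_y$. The same identity and Lemma 2 give

$$\mu(T)\alpha_y=\mu(X)\Big[W(y,y)-\pi_y-\sum_{x\in X}\big(W(x,y)-\pi_y\big)h_x^X(y)\Big]\le2\mu(X).$$

On the other hand, $K=q(\mathrm{Id}-K)L$ and $\sum_{x\in T}L_{zx}A_{xy}=\sqrt{d_z/d_y}\,h_y^T(z)$ for all $z\in V$. Since $\pi(h_y^T)=0$, Lemma 2(b) gives

$$\alpha_y=q\Big(1-\sum_zW(y,z)\,h_y^T(z)\Big)\le2q\le8/\Delta .$$

So $\mu(T)\alpha_y$ is at most 8 times the capacity of $(X,y)$. ∎

**Lemma 7.** *For all $g_0,f,g$, we have $\mathcal Q(f,g)\lesssim\mathcal N(g_0,f,g)$.*

*Proof.* We send each demand $c_S(x,y)$ from $S+x$ to $S+y$ along paths of length at most 4. By Lemma 6 and Cauchy–Schwarz, it suffices that the total load on each edge is at most a constant times its capacity.

Quantities without a superscript or argument refer to $S$. Name each pair so that $w_x\ge w_y$, and assign it to the first of the following cases that applies.

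**Case 1: either $w_x\le\Delta\Lambda$, or both $w_y\le\Delta$ and $|h_y(x)|>w_x/\Delta$.** Use the path $S+x,\,S,\,S+y$.

By (4.6), the load on $(S,z)$ is at most $2\mu(S)w_z$, which suffices if $w_z\le\Delta\Lambda$. Otherwise $z=x$ and the second alternative holds. Then $|h_x(y)|<\Delta/w_x$ by Lemma 2(c), so the load is at most $\mu(S)\Delta\sum_y(W(x,y)+\pi_y)\le2\mu(S)\Delta$.

In the remaining cases, $w_x>\Delta\Lambda$.

**Case 2: $\sin\vartheta_{xy}\ge10^{-3}$.** Use the path $S+x,\,S+x+y,\,S+y$.

By (4.6), the load on $(X,z)$ is at most $2\mu(X)$, which suffices if $w_z(X)\ge10^{-6}\Delta$. Otherwise every pair using this edge has $w_z(S)<\Delta$. Hence $z=y$, and $|h_y(x)|\le w_x/\Delta$ because Case 1 does not apply. It follows that

$$c_S(x,y)\le\frac{\mu(S)w_xw_y}{\Delta}\big(W(y,x)+\pi_x\big)\le10^6\,\frac{\mu(X+y)}{\Delta}\big(W(y,x)+\pi_x\big).$$

Summing over $x\in X$ gives the required bound.

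**Paths for the last two cases.** Now $\sin\vartheta_{xy}<10^{-3}$, and we pass through a third vertex. Call $z\in\{x,y\}$ *aligned* if $\langle\phi_z,\phi_x\rangle>0$; in particular $x$ is aligned. For each pair we will choose a nonempty set $U$, disjoint from $S+x+y$, such that for all $u\in U$ and $z\in\{x,y\}$,

$$|U|\,w_u(S+z)\gtrsim\Delta,\qquad\text{and}\qquad h_z(u)>\tfrac12\ \text{ if $z$ is aligned}.\tag{4.7}$$

The demand is divided equally among the paths

$$S+x,\quad S+x+u,\quad S+u,\quad S+y+u,\quad S+y\qquad(u\in U).$$

These use the up-edges $(S+z,u)$ and $(S+u,z)$ for $z\in\{x,y\}$.

Property (4.7) handles the edges $(X,u)$ with $X=S+z$. By Lemma 2(a), at most one $z\in X$ has $h_z^X(u)>1/2$. So the pairs with $z$ aligned have total demand at most $2\mu(X)$. If $z$ is not aligned, the demand is $\mu(X)\pi_xh_z^X(x)_-$, and these demands sum to at most $\mu(X)$ by Lemma 2(b). The edge carries a fraction $1/|U|\lesssim\min\{1,w_u(X)/\Delta\}$ of each demand, as required.

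It remains to construct $U$, and to bound the load on an edge $(X,z)$ that comes from the representations $X=S+u$, $u\in X$. By (4.6), for each fixed $u$ the pairs at $S=X-u$ containing $z$ have total demand at most $2\mu(S+z)$.

**Case 3: $d_x\ge\Delta$.** Let $U$ consist of the neighbours $u\ne y$ of $x$ that are at distance at least 2 from $S$ and satisfy

$$|\langle\phi_u-\phi_x,\phi_z\rangle|\le\tfrac14|\langle\phi_x,\phi_z\rangle|\qquad\text{for }z\in\{x,y\}.\tag{4.8}$$

We have $\sum_{u\sim x}(\phi_z(u)-\phi_z(x))^2\le R_z$ and $\langle\phi_x,\phi_z\rangle^2\ge0.99R_xR_z$. So (4.8) fails for at most $34/R_x$ neighbours. With Lemma 1(a), at most $1+36/R_x\le1+36d_x/(\Delta\Lambda)$ neighbours are excluded, and $|U|\ge d_x/2$. The first part of (4.7) follows from Lemma 1(b). The second follows from $h_z(u)\ge\frac34h_z(x)$ and Lemma 2(c).

We first show that the load on $(X,z)$ is $O(\mu(X))$. If $z$ is aligned, then

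$$\frac{w_z}{|U|}\le2R_x,\qquad h_u(z)\ge\frac34\,h_x(z)\frac{R_x}{R_u}\ge\frac{R_x}{2R_u}.$$

Since $\mu(S)\le\mu(X)/R_u$, such pairs contribute at most $8\mu(X)h_u^X(z)_+$ for a fixed $u$. If $z$ is not aligned, a single pair contributes at most

$$2\mu(S)\,\pi_z|\langle\phi_x,\phi_z\rangle|\le\frac83\,\mu(X)\,\frac{\pi_zh_u^X(z)_-}{d_u},$$

and there are at most $d_u$ choices of $x$. By Lemma 2, the sum over $u\in X$ is at most $11\mu(X)$.

Next we show that the load is $O(\mu(T)/\Delta)$, where $T=X+z$. From $R_u\le4\max\{1,R_x\}$ and (4.8),

$$\cos^2\vartheta_{uz}\ge\frac{R_x}{2R_u}\ge\frac{\min\{1,R_x\}}8\ge\frac{\Delta}{8d_x}.$$

So $1/|U|\le16\cos^2\vartheta_{uz}/\Delta$. Let $A=L_T^{-1}$, and let $U'$ be the set of contributing $u\in X$. Since $\mu(S+z)=\mu(T)A_{uu}$, (2.1) bounds the load by

$$\frac{32\mu(T)}{\Delta}\sum_{u\in U'}\frac{A_{uz}^2}{A_{zz}}\le\frac{32\mu(T)}{\Delta}\,\|A_{U'}\| ,$$

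where the inequality holds because $A$ is positive semidefinite. A vertex of $U'$ has no neighbour in $T$ except possibly $z$. Hence $\operatorname{vol}U'\le\operatorname{vol}T^c+|U'|\le2\operatorname{vol}T^c$, and $\|A_{U'}\|\le6$ by Lemma 1(b).

**Case 4: $d_x<\Delta$.** Then $R_x>\Lambda$. Follow a shortest path in $G$ from $x$ to $S$, where $\phi$ vanishes. Let $o$ be its first vertex with $\|\phi_o-\phi_x\|\ge\|\phi_x\|/10$. By Lemma 1(a), at least $R_x/100$ vertices precede $o$. Let $U$ consist of the last $\lfloor R_x/400\rfloor$ of them. For $u\in U$, Lemma 1(a) gives

$$\|\phi_x\|/20\le\|\phi_u-\phi_x\|<\|\phi_x\|/10 .$$

Thus $\vartheta_{xu}$ is acute and $\sin\vartheta_{xu}\le1/10$. By Lemma 2(c),

$$\|\phi_u-\phi_x\|^2=R_u\big(1-h_u(x)\big)+R_x\big(1-h_x(u)\big)\le2.21\,R_x\sin^2\vartheta_{xu},$$

so $\sin\vartheta_{xu}\ge1/30$. Consequently $1/40\le\sin\vartheta_{zu}\le1/9$ for $z\in\{x,y\}$, and $U$ avoids $S+x+y$. Moreover $|U|\,w_u(S+z)\gtrsim R_x^2\ge\Lambda^2\ge\Delta/4$. With Lemma 2(c), this proves (4.7).

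For a fixed $u$, the load on $(X,z)$ is at most $2\mu(S+z)/|U|$, where $U$ is the smallest of the sets involved. By (4.7), this is $O(\mu(X+z)/\Delta)$. It is also $O(M\mu(X))$, since $|U|\gtrsim\Lambda$ and

$$\mu(S+z)/\mu(X)=w_z/w_u\le d_xR_x/R_u\le2\Delta .$$

It remains to show that at most two vertices $u\in X$ contribute. For each contributing $u$, choose one contributing pair and let $x_u$ be its heavier element. Lemma 2 gives $H_X(x_u,u)\ge0.99$.

Passing from $S=X-u$ to $X$ projects all vectors orthogonally to $\phi_u$. This does not increase the distance from $\phi_{x_u}$ to the line spanned by $\phi_z$, and it divides the length of $\phi_{x_u}$ by at most 30. So the angle between $\phi^X_{x_u}$ and $\phi_z^X$ has sine at most $0.03$.

If three vertices contribute, then for two of them, $u$ and $u'$, the vectors $\phi^X_{x_u}$ and $\phi^X_{x_{u'}}$ form an acute angle with sine at most $0.06$. By Lemma 2, the walk from $x_u$ visits $x_{u'}$ before $X$ with probability at least $0.99$. Hence $H_X(x_u,u')\ge0.99^2$, which contradicts $H_X(x_u,u)\ge0.99$. ∎

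### 4.3 Convergence Theorem

**Theorem 3.** *For every connected simple graph with $n$ vertices, every $1\le k<n$ and every $0<\epsilon<1$, the chain of Algorithm 1 satisfies*

$$\tau(\epsilon)\le\tau_\infty(\epsilon)\le C\,\min\Big\{kn,\ \frac{n^{3/2}}{\sqrt k}\Big\}\,\log^3n\,\log\frac n\epsilon ,$$

*where $C$ is an absolute constant. In particular, $\tau_\infty(\epsilon)\le Cn^{4/3}\log^3n\,\log(n/\epsilon)$ for all $k$.*

*Proof.* Suppose first that $n$ is large and $n^{1/3}\le k\le10^{-8}n$. Lemmas 4, 5 and 7 give (4.1) with $B\lesssim Mk^{-1}\log^3n$. The result follows from (4.2), since $nM=n^{3/2}k^{-1/2}\le kn$.

For the other cases, let

$$\theta=\max_T\max_{y\in T}\frac{\mu(T-y)}{\sum_{z\in T}\mu(T-z)}\le1 .$$

Apply Theorem 1(b), taking for $g(T)$ the average of $f(T-y)$ with weights $\mu(T-y)$. This gives

$$\operatorname{Ent}_\mu(f^2)\lesssim\log n\sum_T\sum_{\{x,y\}\subseteq T}\frac{\mu(T-x)\mu(T-y)}{\sum_{z\in T}\mu(T-z)}\big(f(T-x)-f(T-y)\big)^2\le\theta\log n\cdot\mathcal E(f).$$

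By linearization and Jensen's inequality, (4.1) holds with $B\lesssim\theta\log n$. The bound $\theta\le1$ settles the cases $k<n^{1/3}$, $k=n-1$ and bounded $n$.

Finally, let $10^{-8}n<k\le n-2$. Lemma 1(b) gives $\mu(T-y)\lesssim\mu(T)\,n/(n-k)$. By Lemma 1(c), at least $k/2$ elements $z\in T$ have $s_z\le4n/k$ and $r_z\le8n/k$, and hence $\mu(T-z)\gtrsim\mu(T)$. Thus $\theta\lesssim1/(n-k)$, and (4.2) gives $\tau_\infty(\epsilon)\lesssim n\log n\log(n/\epsilon)$. ∎

Both terms of the minimum are attained.

**Theorem 4.** *For all $1\le k\le n/2$, there is a tree with $n$ vertices on which*

$$\tau_\infty(1/4)\gtrsim\min\big\{kn,\ n^{3/2}k^{-1/2}\big\}.$$

*Proof.* Reaching a disjoint set takes at least $k$ steps, which proves the claim for $k>n/1024$. Otherwise let

$$r=\big\lfloor\sqrt{n/k}\big\rfloor\ge32,\qquad s=\big\lfloor(n-1)/(k+1)\big\rfloor-r ,$$

so that $s$ is of order $n/k$. Attach $k+1$ paths of length $r$ to a vertex $o$. Call their far ends hubs, and attach $s$ leaves to each hub. Attach the at most $k$ remaining vertices to $o$. Let $X$ consist of $k$ of the hubs.

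Suppose that $S$ misses two of the $k+1$ branches, and let $x$ be the hub of one of them. Take the function equal to $\min\{1,\operatorname{dist}(o,\cdot)/r\}$ on the branch of $x$, to its negative on the other branch, and to zero elsewhere. It has mean zero and squared norm $2/r$, so $R_x\ge r/2\ge16$.

By Lemma 1(a), each leaf $y$ at $x$ has $R_y\ge\frac9{16}R_x$. The weights $w_y$ of these leaves therefore sum to at least $w_x/2$. Allowing the hubs of $X$, one after another, to be replaced by one of their leaves multiplies the total mass by at least $3/2$ each time. Hence

$$\mu(X)\le(2/3)^k .$$

Now let $x\in X$ and $S=X-x$. Leaves attached to $S$ have $w_y\le1$. The other vertices outside $S$ have $R_y\le2r+2$ and total degree $O(kr+s)$. Therefore

$$\sum_{y\notin S}\frac{w_y}{w_x}\lesssim\frac{n+kr^2+sr}{sr}\lesssim1+\frac kr ,$$

and so $1-P(X,X)\lesssim(1+k/r)/n$. Since $P(X,X)\ge1/2$,

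$$\frac{P^t(X,X)}{\mu(X)}\ge\Big(\frac32\Big)^k\exp\Big(-\frac{Ct\,(1+k/r)}{n}\Big).$$

This exceeds $5/4$ unless $t\gtrsim\min\{kn,nr\}$. ∎

## 5 Discussion and Conclusion

For each $k\le n/2$, Theorems 3 and 4 determine the largest uniform mixing time over connected graphs to within a factor $O(\log^4n)$. Its maximum over $k$ is $n^{4/3+o(1)}$, reached near $k=n^{1/3}$. Beyond that point the worst case becomes easier as $k$ grows, whereas the earlier bounds keep increasing (Table 1).

Table 1: Upper bounds on the mixing time, without logarithmic factors

| $k$ | $n^{1/3}$ | $n^{1/2}$ | $n^{2/3}$ | $n/2$ |
|---|---|---|---|---|
| Wehbe and Wicker (2021), if $\lambda^*>0$ | $n^{5/3}$ | $n^2$ | $n^{7/3}$ | $n^3$ |
| Hermon and Salez (2023) | $n^{4/3}$ | $n^{3/2}$ | $n^{5/3}$ | $n^2$ |
| Theorem 3 | $n^{4/3}$ | $n^{5/4}$ | $n^{7/6}$ | $n$ |

The term $kn$ in Theorem 3 follows from known inequalities. The new results are the term $n^{3/2}k^{-1/2}$ and the matching lower bound. The upper bound holds in total variation, but Theorem 4 concerns only the uniform mixing time, so the worst case in total variation may be smaller. We have not tried to optimize the logarithmic factors.
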